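\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}

\title{Majority on the Sample: A Short Proof of the\\ Center Smoothing Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Center smoothing, due to Kumar and Goldstein, certifies the robustness of models whose outputs lie in a metric space. Its original analysis shows that a center computed from samples is an approximate center of the true output distribution. We show that this step can be skipped: it is enough to intersect two balls on the sample itself. The certificate then follows from the triangle inequality, the Gaussian shift bound and a binomial tail bound, and we prove both bounds in a few lines. The argument needs no auxiliary population radius, no validation sample and no Dvoretzky--Kiefer--Wolfowitz inequality. It gives the same certified radius with a smaller failure probability, and shows that the smoothing procedure never needs to abstain.
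\end{abstract}

\section{Introduction}

A small, deliberately chosen change to the input of a neural network can cause a large change in its output~\cite{szegedy}. Randomized smoothing~\cite{lecuyer,cohen} defends a classifier by letting noisy copies of the input vote on the label. Voting is of little use when the output is an image or a bounding box, since no two copies need agree exactly. For a model $f:\mathbb{R}^k\to(M,d)$ with values in a metric space, Kumar and Goldstein~\cite{kg} instead look for a ball that holds half of the sampled outputs and has radius at most $\beta$ times the smallest possible. Its center is the smoothed output $\hat f(x)$.

Their main result (\cite[Theorem 3]{kg}, completed by the final certificate in their Section 3.2) says that a perturbation with $\|x-x'\|_2\le\epsilon_1$ satisfies
\begin{equation}\label{eq:goal}
d(\hat f(x),\hat f(x'))\le(1+\beta)\hat R
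\end{equation}
except with a prescribed probability $\alpha_1+\alpha_2$. Here $\hat R$ is a sample quantile of the distances from $\hat f(x)$ to noisy outputs at $x$. The geometric part of their proof takes place under the true output distribution. They therefore compare the sample ball with an optimal ball for that distribution, estimate its true mass on a second sample, and abstain when the estimate is too low.

\medskip\noindent\textbf{Our contributions:}
We prove \eqref{eq:goal} without ever asking for the true mass of the ball computed at $x'$. We follow only the certified ball around $\hat f(x)$. It is fixed before the samples at $x'$ are drawn, so a binomial tail bound shows that it captures a majority of them. It is then a competitor in the minimization that defines $\hat f(x')$, and it shares a sample with the winner. This gives \eqref{eq:goal}. The same tail bound, used at a single radius, justifies the choice of $\hat R$.

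One point about the statement needs care. In \cite{kg}, ``for all $x'$'' is written inside the probability, while the proof bounds the failure probability of one run at one $x'$. Read as a claim about the runs at all $x'$ at once, the statement is false, whether the runs use independent or shared noise (Appendix~\ref{app:quant}). We prove it in the sense that the original proof supports. With high probability, one certificate is valid for every $x'$, and a fresh run at any such $x'$ obeys it with high probability.

\medskip\noindent\textbf{Related Work:}
The only earlier proof of the certificate that we know is that of~\cite{kg}. Our ingredients are all known, and what we add is the observation that they suffice. Intersecting two balls is how Kumar and Goldstein prove their Theorem 1 on ideal smoothing, and we claim no new idea for that case. Doing so on a sample, after Hoeffding's inequality, is the confidence boosting argument of Nemirovsky and Yudin~\cite{ny}, as developed by Hsu and Sabato~\cite[Section 3.2]{hs}. The latter is the closest earlier work: it obtains the factor $3$ for a center chosen among the samples, and our Theorem~\ref{thm:sample} is its argument with a general $\beta$ and margin. A similar selection rule appears in private data analysis~\cite{nrs}.

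Binomial confidence bounds for a quantile are classical, and are used for median smoothing in~\cite{chiang}. Binomial counts also certify finite-sample trimmed means in Euclidean space~\cite{rekavandi,figueiredo}. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's constant~\cite{massart}, on which \cite{kg} relies, now has shorter proofs~\cite{reeve,leboudec}. We do not need it in any form.

\section{Preliminaries and Notations}

Write $\B(c,R)=\{z\in M: d(c,z)\le R\}$. Let $\mu_x$ be the distribution of $f(x+\delta)$, where $\delta\sim\mathcal N(0,\sigma^2I)$. Balls, the model $f$ and all selection rules are assumed measurable. Samples are counted with multiplicity.

For $\beta\ge1$, call $z$ a \emph{$\beta$-center} of a distribution $\mu$ on $M$ if
\[
\mu(\B(z,\beta R))\ge\tfrac12\quad\text{whenever some ball of radius $R$ has mass greater than }\tfrac12 .
\]
If a ball has mass at least $1/2$ and its radius is within a factor $\beta$ of the least possible, then its center is a $\beta$-center.

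\subsection{Gaussian Smoothing and Sampling}

We use two standard bounds, both also used in~\cite{kg}. They are proved in Appendices~\ref{app:gauss} and~\ref{app:hoeff}. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Cohen, Rosenfeld and Kolter~\cite{cohen}]\label{lem:gauss}
If $\mu_x(A)\ge\Phi(a)$ for some $a\in\mathbb R$, and $\|x-x'\|_2\le\epsilon_1$, then $\mu_{x'}(A)\ge\Phi(a-\epsilon_1/\sigma)$.
\end{lemma}

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeff}
If $S$ is binomial with $N$ trials and success probability at most $\theta$, then $\PP[S\ge(\theta+u)N]\le e^{-2Nu^2}$ for all $u\ge0$.
\end{lemma}

\section{Center Smoothing}\label{sec:main}

All of the geometry is in the following statement, which holds for an arbitrary distribution.

\begin{theorem}\label{thm:geom}
If $z$ is a $\beta$-center of $\mu$ and $\mu(\B(c,R))>1/2$, then $d(c,z)\le(1+\beta)R$.
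\end{theorem}

\begin{proof}
The masses of $\B(c,R)$ and $\B(z,\beta R)$ add up to more than one. So the balls meet, and the triangle inequality gives the claim.
\end{proof}

The ideal smoothed output $\bar f(x')$ of \cite{kg} is a $1$-center of $\mu_{x'}$. Taking $c=\bar f(x)$ gives their Theorem~1, the bound $d(\bar f(x),\bar f(x'))\le2R$.\footnote{Their Theorem 2 is an intermediate step that we do not use, but it has the same proof. It assumes $\mu_{x'}(\B(c,R))>1/2+\Delta$. It also assumes that, with probability at least $1-\alpha_1$, the output $z$ has $\mu_{x'}(\B(z,\hat r))\ge1/2-\Delta$, where $\hat r$ is the least radius of a ball of mass at least $1/2+\Delta$. On that event the two balls meet, and $\hat r\le R$, so $d(c,z)\le2R$.} To handle the algorithm, we apply the same statement to the empirical distribution.

\subsection{Computing $\hat f$}

Draw $n$ independent samples from $\mu_x$, and let $\hat f(x)$ be any $\beta$-center of their empirical distribution. Every run uses fresh samples. Fix a margin $0\le\Delta<1/2$.

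\begin{theorem}\label{thm:sample}
If $\mu_{x'}(\B(c,R))\ge1/2+\Delta$, then
\[
\PP\big[d(c,\hat f(x'))>(1+\beta)R\big]\le e^{-2n\Delta^2}.
\]
\end{theorem}

\begin{proof}
Each sample misses $\B(c,R)$ with probability at most $1/2-\Delta$. By Lemma~\ref{lem:hoeff}, the probability that at least half of them miss it is at most $e^{-2n\Delta^2}$. Otherwise, Theorem~\ref{thm:geom} applies to the empirical distribution.
\end{proof}

\subsection{Certifying $\hat f$}

For $0<\alpha_2<1$, take the same levels as in~\cite{kg},
\[
p=\Phi\Big(\Phi^{-1}\big(\tfrac12+\Delta\big)+\frac{\epsilon_1}{\sigma}\Big),
\qquad
q=p+\sqrt{\frac{\ln(1/\alpha_2)}{2m}},
\]
and assume, as there, that $q\le1$. After computing $\hat f(x)$, draw $m$ fresh samples from $\mu_x$. Let $\hat R$ be a radius such that $\B(\hat f(x),\hat R)$ contains at least $qm$ of them.

\begin{theorem}\label{thm:cert}
With probability at least $1-\alpha_2$ over the samples drawn at $x$, every $x'$ with $\|x-x'\|_2\le\epsilon_1$ satisfies
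\[
\PP'\big[d(\hat f(x),\hat f(x'))>(1+\beta)\hat R\big]\le e^{-2n\Delta^2},
\]
where $\PP'$ is over the samples of a fresh run at $x'$.
\end{theorem}

\begin{proof}
Condition on $c=\hat f(x)$. Let $t$ be the least radius with $\mu_x(\B(c,t))\ge p$. It exists because $0<p<1$ and distribution functions are right-continuous. By minimality, the open ball $\{z:d(c,z)<t\}$ has $\mu_x$-mass at most $p$. If $\hat R<t$, at least $qm$ samples lie in this open ball. By Lemma~\ref{lem:hoeff}, this has probability at most $e^{-2m(q-p)^2}=\alpha_2$.

If $\hat R\ge t$, then $\mu_x(\B(c,\hat R))\ge p$. Lemma~\ref{lem:gauss} gives $\mu_{x'}(\B(c,\hat R))\ge1/2+\Delta$ for every $x'$ within $\epsilon_1$ of $x$, and Theorem~\ref{thm:sample} applies.
\end{proof}

Thus \eqref{eq:goal} fails with probability at most $e^{-2n\Delta^2}+\alpha_2$, even if the adversary chooses $x'$ after seeing everything computed at $x$.

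This covers the algorithm of \cite{kg} as published. That algorithm computes a $\beta$-center as above, and then finds the fraction $\rho$ of $n$ further samples that lie in the computed ball. It returns the center if
\[
\Delta\ge\max\big(\Delta_1,\ \tfrac12-\rho+\Delta_1\big),\qquad\text{where } 2e^{-2n\Delta_1^2}=\alpha_1,
\]
and abstains otherwise. The guarantee concerns returned outputs, so abstaining cannot create a violation. Moreover, an output is returned only when $\Delta\ge\Delta_1$, and then $e^{-2n\Delta^2}\le\alpha_1/2$. Hence Theorem~\ref{thm:sample}, applied conditionally on $c=\hat f(x)$ and $R=\hat R$, gives \cite[Theorem~3]{kg}. Theorem~\ref{thm:cert} gives their final certificate. In both, $\alpha_1$ improves to at most $\alpha_1/2$.

\section{Relaxing Metric Requirements}\label{sec:relax}

Only the proof of Theorem~\ref{thm:geom} uses the metric axioms. Suppose that $d$ is merely nonnegative and symmetric, with $d(a,c)\le\gamma(d(a,b)+d(b,c))$ for some $\gamma\ge1$. A common point of the two balls now gives $d(c,z)\le\gamma(1+\beta)R$, and Theorems~\ref{thm:sample} and~\ref{thm:cert} inherit this factor.

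The rule used in practice returns the sample with the least median distance to all the samples. This point is a $2\gamma$-center of the empirical distribution. Indeed, let $\B(c,R)$ hold more than half of the samples, and let $y$ be one of them. Then $\B(y,2\gamma R)\supseteq\B(c,R)$, so $y$ has median distance at most $2\gamma R$, and hence so does the returned point. We recover the radius $\gamma(1+2\gamma)\hat R$ of~\cite{kg}. It equals $3\hat R$ for pseudometrics and $10\hat R$ for squared Euclidean distances between features.

\section{Comparison with the Original Proof}

Table~\ref{tab:compare} lists what each proof uses to reach the final certificate.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Step & Proof in \cite{kg} & Section~\ref{sec:main}\\
\midrule
Intersect two balls & true distribution & sample\\
Move mass from $x$ to $x'$ & Gaussian shift & Gaussian shift\\
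Place half of the samples in a fixed ball & Hoeffding & Hoeffding\\
Define a population radius and approximate centers & needed & not needed\\
Bound the true mass of the computed ball & second sample, Hoeffding & not needed\\
Abstain if that bound is too low & needed & not needed\\
Justify the quantile $\hat R$ & DKW--Massart & Hoeffding\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

The shorter proof also permits a cheaper procedure. The default parameters in \cite{kg} are $n=10^4$, $\Delta=0.05$ and $\alpha_1=0.005$, and each prediction evaluates $f$ on $2n$ points. By Theorem~\ref{thm:sample}, the first $n$ points alone give $e^{-50}$ in place of $\alpha_1$, and $n=1060$ is enough for $0.005$. A smaller sample may give a poorer center and hence a larger $\hat R$. We have not measured this effect.

\section{Conclusion}

The center smoothing certificate does not depend on the sampled center being a good estimate of an ideal one. Both are centers of a distribution, and both must stay near any ball that holds a majority of that distribution. What remains is to check that the certified ball holds a majority of the samples at the perturbed input, which takes two binomial tail bounds and one Gaussian comparison. The noise enters only through Lemma~\ref{lem:gauss}, so another threat model needs only its own version of that lemma and the corresponding level $p$.

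\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

This is the usual Neyman--Pearson argument. Translate, rotate and rescale the input space so that the two noisy inputs are $X\sim\mathcal N(0,I)$ and $X'\sim\mathcal N(he_1,I)$, with $0\le h\le\epsilon_1/\sigma$. Their density ratio is $L(v)=e^{hv_1-h^2/2}$. Put $E=f^{-1}(A)$, $H=\{v:v_1\le a\}$ and $\lambda=e^{ha-h^2/2}$. Then $(\mathbf 1_E-\mathbf 1_H)(L-\lambda)\ge0$, because both factors are nonpositive on $H$ and nonnegative elsewhere. Taking the expectation at $X$ gives
\[
\mu_{x'}(A)-\Phi(a-h)\ \ge\ \lambda\big(\mu_x(A)-\Phi(a)\big)\ \ge\ 0.
\]
Finally, $\Phi(a-h)\ge\Phi(a-\epsilon_1/\sigma)$. \qed

\section{Proof of Lemma~\ref{lem:hoeff}}\label{app:hoeff}

This is Hoeffding's argument. Let $\theta_0\le\theta$ be the success probability, and put $\psi(s)=\ln(1-\theta_0+\theta_0e^s)$. We have $\psi(0)=0$, $\psi'(0)=\theta_0$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\psi(s)\le\theta s+s^2/8$ for $s\ge0$. Markov's inequality for $e^{sS}$ gives
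\[
\PP[S\ge(\theta+u)N]\le e^{N(\psi(s)-s(\theta+u))}\le e^{N(s^2/8-su)}.
\]
Take $s=4u$. \qed

\section{High-dimensional Outputs}

The variant Smooth-HD of \cite{kg} draws $n_0$ candidates from $\mu_{x'}$ and returns the one with the least median distance to $n$ further samples. Suppose that $\mu_{x'}(\B(c,R))\ge1/2+\Delta$. Except with probability
\[
e^{-2n\Delta^2}+(\tfrac12-\Delta)^{n_0},
\]
the ball $\B(c,R)$ contains more than half of the samples and at least one candidate. As in Section~\ref{sec:relax}, that candidate has median distance at most $2\gamma R$, and so does the returned point $z$. Thus $\B(z,2\gamma R)$ and $\B(c,R)$ share a sample, and $d(c,z)\le\gamma(1+2\gamma)R$. This is \cite[Theorem 4]{kg}, where the probability of having no good candidate is explicitly neglected.

\section{The Order of the Quantifiers}\label{app:quant}

We show that \eqref{eq:goal} need not hold for the runs at all $x'$ simultaneously, even with the validation step of~\cite{kg}. Nothing above depends on this example. For classifiers, it was noted in~\cite{lucas} that noise known to the attacker voids the certificate.

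Fix any parameters with $\epsilon_1>0$, $\Delta_1\le\Delta<1/2$ and $q\le1$. Let $k=1$, $x=0$ and $M=\{0,1\}$, with $d(0,1)=1$. For $0<\eta<1/2-\Delta$, cover the rationals by open intervals of total length at most $\eta\sigma\sqrt{2\pi}$. Call their union $U$, and set $f=\mathbf 1_U$. Then $\mu_y(\{1\})\le\eta$ for every input $y$. In particular, $\B(0,0)=\{0\}$ has mass greater than $1/2+\Delta$ at every input.

If all $2n$ outputs of a run are equal, the computed ball has radius zero and $\rho=1$, so the run returns their common value. Hence $\hat f(x)=0$ and $\hat R=0$ with probability at least $1-(2n+m)\eta$. Yet almost surely some $x'\in(0,\epsilon_1)$ has $\hat f(x')=1$:
\begin{itemize}
\item If all runs share the noise $\delta_1,\dots,\delta_{2n}$, choose $x'$ in $\bigcap_i(U-\delta_i)$. This set is dense, being a finite intersection of dense open sets.
\item If the runs are independent, consider infinitely many distinct points of $(0,\epsilon_1)$. Since $U$ contains an interval, the probability that all $2n$ outputs equal $1$ has a positive lower bound over these points. Almost surely this happens at one of them.
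\end{itemize}
The simultaneous statement therefore holds with probability at most $(2n+m)\eta$, which can be made arbitrarily small.

\end{document}
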